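\documentclass[10pt,leqno]{amsart}

\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\grad}{\nabla}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[The Memory Cost of Curvature Recycling]{The Memory Cost of Curvature Recycling: Optimal Trade-offs between Stored Curvature and New Gradients}
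\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Douglas--Rachford splitting (DRS) for
\[
    \min_{x\in\R^n} f(x)+g(x)
\]
solves many proximal problems for the same smooth function $f$.  Curvature stored from earlier solves can replace new gradients.  We determine the rate of exchange, allowing any stored data and any adaptive randomized inner solver.

For quadratic $f$, relative accuracy $\theta$ with $T\ll n$ gradients per solve requires
\[
    \frac{n^2}{2}\left(\frac{\log_2(1/\theta)}{T}+O_\kappa(1)\right)
\]
bits to leading order, and this many suffice.  Here $\kappa$ is the condition number of the proximal problem.  Exact solves require $n^2/(2T)+O(n)$ stably stored real numbers.  This is attained because every positive definite matrix has a preconditioner with $T$ diagonal blocks that leaves only $T$ distinct eigenvalues.  At the other end, no preconditioner, deflation space, or quasi-Newton memory of $o(n^2/\kappa)$ bits improves the worst-case rate of conjugate gradients when $\kappa\ll n$.  For matrices with few small eigenvalues, the range in between is determined up to a logarithm.

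The obstruction can occur at every iteration of a single DRS run.  In contrast, full-memory BFGS that also learns from rejected steps satisfies the transported Dennis--Mor\'e condition for nonlinear $f$, with no coverage assumption.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

The problem is
\begin{equation}
\label{eq:problem}
    \min_{x\in\R^n} f(x)+g(x),
\end{equation}
with $f$ convex and twice continuously differentiable and $g$ proper, closed, and convex.  Gradients of $f$ are the expensive resource.  Write $P_{\gamma h}=(I+\gamma\partial h)^{-1}$ for the proximal map.  An inexact DRS step with parameter $\gamma>0$ is
\begin{equation}
\label{eq:drs}
    x_k\approx p_k:=P_{\gamma f}z_k,
    \qquad
    z_{k+1}=z_k+P_{\gamma g}(2x_k-z_k)-x_k.
\end{equation}
The point $p_k$ solves
\begin{equation}
\label{eq:Phi}
    \grad\Phi(p_k)=z_k,
    \qquad
    \Phi(x):=\gamma f(x)+\tfrac12\norm{x}^2.
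\end{equation}
Only the right-hand side depends on $k$.

Maharramov \cite{Maharramov2026} builds curvature-recycling DRS (CR-DRS) on this observation.  A quasi-Newton model of $\grad^2\Phi$ is carried from one solve to the next.  The global analysis there rests on the inner contraction
\begin{equation}
\label{eq:contraction}
    \norm{x_k-p_k}\le\theta\norm{x_{k-1}-p_k}.
\end{equation}
The local analysis lets $\theta\to0$ with one new gradient per solve, under a transported Dennis--Mor\'e condition.  That paper leaves open when persistent BFGS or L-BFGS learns enough curvature to satisfy the condition.

Behind this is a question that does not depend on the update formula.  How much must be stored to obtain \eqref{eq:contraction} with $T$ new gradients?  For quadratic $f$, this asks what the best possible preconditioner of a given size can do.

Let $\kappa$ bound the condition number of $\grad^2\Phi$, and let
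\begin{equation}
\label{eq:ell}
    \ell_\kappa:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\end{equation}
Without memory, Chebyshev iteration gives $\theta=2e^{-T\ell_\kappa}$.  This is also the classical rate of conjugate gradients (CG).  We prove four results.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
    \item Suppose that $\beta n^2/2$ bits are stored, that is, $\beta$ bits per Hessian entry.  Up to terms that vanish as $n/T\to\infty$, every inner solver obeys
    \begin{equation}
    \label{eq:informal}
        \frac{\log(1/\theta)}{T}\le2\ell_\kappa+\arcosh(2^\beta).
    \end{equation}
    If $\beta\ll1/\kappa$, the right-hand side improves to $(1+o(1))\ell_\kappa$.  The stored data then do not improve the worst-case exponent at all.
    \item The bound is attained at high accuracy, including its leading constant.  The optimal memory is $n^2/(2T)$ words of $\log_2(1/\theta)$ bits.  It is achieved by a dense model of low precision.  It is also achieved by a block-diagonal preconditioner that gives exact solves.
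    \item For small $\beta$, the last term in \eqref{eq:informal} has order $\sqrt\beta$.  This square root is real.  One can deflate $j$ eigenvalues by storing about $j^2$ numbers instead of $jn$.  On a spectral class that contains our hard instances, this matches the lower bound up to a logarithm.
    \item One fixed convex $g$ can force the obstruction at every outer iteration.  Conversely, full-memory BFGS satisfies the transported Dennis--Mor\'e condition for every $g$ once it also learns from rejected candidates.
\end{enumerate}

Three bodies of earlier work are close to ours.  The first is recycling for sequences of linear systems, by deflation or quasi-Newton preconditioning \cite{Saad2000,MoralesNocedal2000,Parks2006}.  Short representations of Krylov spaces already exchange storage for matrix--vector products in exact arithmetic \cite{Eberly2006,Neuenhofen2015,NeuenhofenGross2016}.  These are upper bounds.  The second is query complexity.  The order $\sqrt\kappa\log(1/\theta)$ is optimal for deterministic solvers \cite{NemirovskiYudin1983}.  Randomized lower bounds were proved with Wishart matrices by Braverman et al.\ \cite{Braverman2020}, and with the optimal order by Derezi\'nski, Epperly, and Meyer \cite{DEM2026} and by Shamir \cite{Shamir2026}.  In these bounds the solver starts with no data about the matrix, so preconditioning is excluded.  We use the adaptive Wishart decomposition of \cite{Braverman2020}, whose rectangular form also appears in \cite{Wu2026}.  Our moment estimate extends to arbitrary queries the description of CG residuals by chi variables \cite{DeiftTrogdon2021}.  The third is time--memory trade-offs.  Our model is a linear-algebra analogue of function inversion with advice \cite{Hellman1980,Yao1990}, and counting over memory states is the standard device there.  Memory lower bounds in convex optimization, such as \cite{Marsden2022}, restrict the workspace for one nonsmooth problem.  We do not restrict the workspace.  We know of no earlier lower bound for linear systems that allows both arbitrary stored data and arbitrary adaptive products.

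Section~\ref{sec:model} fixes the model.  The lower bound is in Section~\ref{sec:lower} and the matching constructions are in Section~\ref{sec:upper}.  Section~\ref{sec:dm} returns to the DRS iteration.  Appendix~\ref{app:facts} states the Gaussian facts that we use.

\section{Recycling with bounded memory}
\label{sec:model}

\subsection{Notation}

Throughout, $n\ge4$, $0<m<L$, $\kappa=L/m$, and
\[
    \Gcal:=\{G=G^\top\in\R^{n\times n}: mI\preceq G\preceq LI\}.
\]
For an integer $j$ with $8\sqrt n\le j<n$, let $\Gcal_j$ consist of those $G\in\Gcal$ that have at most $j$ eigenvalues below $(j/8n)^2L$.  Norms are Euclidean or spectral, $\norm{x}_G^2=\ip{x}{Gx}$, and $t_+=\max\{t,0\}$.  The letters $c$ and $C$, when used as constants, are positive and absolute unless a subscript shows a dependence.  We often use the fact that a ball of radius $R$ in a $d$-dimensional normed space contains an $\epsilon$-net of itself with at most $(1+2R/\epsilon)^d$ points.

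\subsection{The inner call as a linear system}

Let $f$ be quadratic, with $G=I+\gamma\grad^2f\in\Gcal$.  As in \cite{Maharramov2026}, the gradient at the anchor $x_{k-1}$ is known.  Hence so is the transported right-hand side
\begin{equation}
\label{eq:transport}
    b_k:=z_k-\grad\Phi(x_{k-1}),
\end{equation}
and $p_k=x_{k-1}+G^{-1}b_k$.  A new gradient at $x_{k-1}+v$ is equivalent to the product $Gv$.  This product also determines the change in the function value.  The last gradient of a call is taken at the output, which becomes the next anchor.  A call with $T$ gradients can therefore use $T-1$ products to choose its output.

A \emph{solver with budget $T\ge1$} receives a memory state $\mu$ and a vector $b$.  It makes $T-1$ adaptive products with $G$ and returns a vector $\Acal(\mu,b)$.  It may use fresh random numbers and unlimited computation.  Its rules are Borel functions, defined for all possible answers.  The state $\mu$ is \emph{$\theta$-accurate for $G$} if, for every $b$,
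\begin{equation}
\label{eq:accuracy}
    \Prob\left\{\norm{\Acal(\mu,b)-G^{-1}b}\le\theta\norm{G^{-1}b}\right\}\ge\frac12.
\end{equation}
The event in \eqref{eq:accuracy} is the contraction \eqref{eq:contraction}.

An \emph{$(S,T,\theta)$-recycler} for a class of matrices is a solver with budget $T$ and at most $2^S$ states, such that every matrix in the class has a $\theta$-accurate state.  Let $S_\star(T,\theta)$ be the least such $S$ for $\Gcal$.  We do not ask how the state is found.  It may come from any number of earlier solves or from complete knowledge of $G$.  Stored secant pairs, deflation vectors, and incomplete factorizations in finite precision are all covered.

We also count real numbers.  One real number can encode all of $G$ in its digits, so some stability must be required.  A \emph{stable exact recycler with $N$ words} is a solver with states $\mu\in[-1,1]^N$ and a constant $K$ with the following property.  Each $G\in\Gcal$ has a state $\mu_G$ such that every $\mu$ is $K\norm{\mu-\mu_G}_\infty$-accurate for $G$.  Let $N_\star(T)$ be the least such $N$ for budget $T$.

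These notions depend on $m$ and $L$ only through $\kappa$.  In Sections~\ref{sec:lower} and~\ref{sec:upper} we rescale so that $m=1$ and $L=\kappa$.

\section{A lower bound for every recycler}
\label{sec:lower}

The theorem comes first.  Three estimates then lead to its proof.

\begin{theorem}[Memory--gradient inequality]
\label{thm:lower}
Let $\theta\in(0,1)$ and $Q:=(n-1)(n-2)/2$.  Suppose that there is an $(S,T,\theta)$-recycler for $\Gcal$, or only for one of the classes $\Gcal_j$.  Then, for every $\eta\in(0,1]$,
\begin{equation}
\label{eq:lower}
    \left(1-\frac{2T}{\eta n}\right)\frac{\log(1/\theta)}{T}
    \le(1+\eta)\ell_\kappa
      +\arcosh\bigl(2^{S/(\eta Q)}\bigr)
      +\frac{C}{\eta\sqrt n}.
\end{equation}
\end{theorem}

The function $s\mapsto\arcosh(e^s)$ is the inverse of $\log\cosh$ on $[0,\infty)$.  It is therefore concave and subadditive.  It also satisfies
\begin{equation}
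\label{eq:arcosh}
    \arcosh(e^s)=s+\log\bigl(1+\sqrt{1-e^{-2s}}\bigr)
    \le s+\min\{\sqrt{2s},\log2\}.
\end{equation}

The plan is to freeze the state and apply the solver repeatedly to its own residual.  This gives a fast method for one linear system that knows nothing about the matrix in advance.  On a Wishart matrix, such speed has probability exponentially small in $n^2$.  The number of states must make up for that probability.

\subsection{Proof step 1: a query is one step of elimination}

Fix an integer $\nu\ge n$.  Let $W=XX^\top$, where $X\in\R^{n\times\nu}$ has independent standard normal entries.  Let $v_1,v_2,\ldots$ be orthonormal vectors, each a Borel function of the earlier products.  Let $\Fcal_t$ be generated by $Wv_1,\ldots,Wv_t$.  Put $V_t=[v_1,\ldots,v_t]$, and let $\Vcal_t$ be its range.  For a fixed unit vector $b$, define
\begin{equation}
\label{eq:schur}
    W_t:=W-WV_t(V_t^\top WV_t)^{-1}V_t^\top W,
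    \qquad
    r_t:=W_tW^{-1}b.
\end{equation}
Thus $W_0=W$ and $r_0=b$.  The matrix $W_t$ vanishes on $\Vcal_t$ and is the Schur complement on $\Vcal_t^\perp$.  The vector $r_t\in\Vcal_t^\perp$ is the Galerkin residual: $r_t=b-Wy$, where $y$ minimizes $\norm{y-W^{-1}b}_W$ over $\Vcal_t$.

\begin{lemma}[Residual recursion]
\label{lem:elimination}
Let $1\le t<n$, and write $r_{t-1}=\omega v_t+u$ with $u\in\Vcal_t^\perp$.  Then
\begin{equation}
\label{eq:recursion}
    r_t=u-\omega\xi/a.
\end{equation}
Conditionally on $\Fcal_{t-1}$, the variables $a$ and $\xi$ are independent, $a\sim\chi_{\nu-t+1}$, and $\xi$ is standard normal on $\Vcal_t^\perp$.
\end{lemma}

\begin{proof}
Assume inductively that, given $\Fcal_{t-1}$, the matrix $W_{t-1}$ is standard Wishart on $\Vcal_{t-1}^\perp$ with $\nu-t+1$ degrees of freedom.  The vector $v_t$ is $\Fcal_{t-1}$-measurable.  Successive Schur complements satisfy
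\begin{equation}
\label{eq:quotient}
    W_t=W_{t-1}-\frac{W_{t-1}v_tv_t^\top W_{t-1}}{v_t^\top W_{t-1}v_t}.
\end{equation}
By Fact~\ref{fact:bartlett}, $W_{t-1}v_t=a^2v_t+a\xi$ with $a$ and $\xi$ as stated.  Moreover, $W_t$ is conditionally independent of $(a,\xi)$ and is standard Wishart with $\nu-t$ degrees of freedom.  By \eqref{eq:schur}, $W-W_{t-1}$ is $\Fcal_{t-1}$-measurable.  The answer $Wv_t$ therefore reveals exactly $(a,\xi)$, which continues the induction.  Applying \eqref{eq:quotient} to $W^{-1}b$ gives $r_t=r_{t-1}-\omega(v_t+\xi/a)$.
\end{proof}

In particular, $r_t\ne0$ almost surely for $t<n$.

\subsection{Proof step 2: no query is likely to shrink the residual much}

Set $J(\tau):=\int_0^\tau\artanh s\,ds$.

\begin{lemma}[One-query moment bound]
\label{lem:moment}
Let $1\le t\le n-2$, $D:=n-1-t$, and $\tau\in(0,1)$.  Then
\begin{equation}
\label{eq:moment}
    \log\E\left[\left(\frac{\norm{r_{t-1}}}{\norm{r_t}}\right)^{\tau D}
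       \,\middle|\,\Fcal_{t-1}\right]
    \le D\left[\frac\tau2\log\frac{\nu-t+1}{D}+J(\tau)\right].
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\Fcal_{t-1}$ and normalize so that $\omega^2+\norm u^2=1$.  Put $d=n-t=D+1$, $h=\nu-t+1$, and $p=\tau D$.  For fixed $a$ and $s>0$, a Gaussian integral gives
\[
\begin{aligned}
    \E_\xi\,e^{-s\norm{u-\omega\xi/a}^2}
    &=\left(1+\frac{2s\omega^2}{a^2}\right)^{-d/2}
      \exp\left(-\frac{s\norm u^2}{1+2s\omega^2/a^2}\right)\\
    &\le\left(1+2s\left(\frac{\omega^2}{a^2}+\frac{\norm u^2}{d}\right)\right)^{-d/2}.
\end{aligned}
\]
Here we used $e^{-x}\le(1+2x/d)^{-d/2}$ for $x\ge0$.  The last expression is the Laplace transform of $(\omega^2/a^2+\norm u^2/d)\chi_d^2$.  The function $x^{-p/2}$ is a positive mixture of the functions $e^{-sx}$, and it is convex.  Hence
\[
    \E_\xi\norm{r_t}^{-p}
    \le\left(\frac{\omega^2}{a^2}+\frac{\norm u^2}{d}\right)^{-p/2}\E\chi_d^{-p}
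    \le\bigl(\omega^2a^p+\norm u^2d^{p/2}\bigr)\,\E\chi_d^{-p}.
\]
By Fact~\ref{fact:chi} and $d\le h$, both $\E a^p$ and $d^{p/2}$ are at most $\exp\bigl(\frac12\int_0^p\log(h+s)\,ds\bigr)$.  The same fact bounds $\E\chi_d^{-p}$.  Therefore
\[
    \log\E\norm{r_t}^{-p}
    \le\frac12\int_0^p\log\frac{h+s}{D-s}\,ds
    \le\frac p2\log\frac hD+\frac12\int_0^p\log\frac{D+s}{D-s}\,ds.
\]
The last term equals $DJ(\tau)$.
\end{proof}

\subsection{Proof step 3: a sustained fast rate is very unlikely}

Fix $\eta\in(0,1]$ and let $q:=\lceil\eta(n-2)\rceil$.  Put $D_t:=n-1-t$ for $1\le t\le q$, and $D_{q+1}:=0$.  The sum $Q_\eta:=\sum_{t=1}^qD_t$ equals $q(2n-3-q)/2$.  Hence
\begin{equation}
\label{eq:weights}
    Q_\eta\ge\eta Q,
    \qquad
    \frac{Q_\eta}{q}\ge(n-2)\left(1-\frac\eta2\right)\ge\frac{n-2}{1+\eta}.
\end{equation}
Define the weighted rate of the queries and a reference level by
\[
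    Y:=\frac1{Q_\eta}\sum_{t=1}^qD_t\log\frac{\norm{r_{t-1}}}{\norm{r_t}},
    \qquad
    y_0:=\frac{1+\eta}{2}\log\frac{\nu}{n-2}.
\]

\begin{lemma}[Tail bound]
\label{lem:tail}
For every query strategy and every $s\ge0$,
\[
    \Prob\{Y\ge y_0+s\}\le(\cosh s)^{-\eta Q}.
\]
\end{lemma}

\begin{proof}
Note that $\nu-t+1=D_t+(\nu-n+2)$.  Jensen's inequality, \eqref{eq:weights}, and Bernoulli's inequality give
\[
    \sum_{t=1}^q\frac{D_t}{Q_\eta}\log\frac{\nu-t+1}{D_t}
    \le\log\left(1+(1+\eta)\frac{\nu-n+2}{n-2}\right)
    \le2y_0.
\]
Apply Lemma~\ref{lem:moment} for $t=q,q-1,\ldots,1$.  This yields
$\E e^{\tau Q_\eta Y}\le e^{Q_\eta(\tau y_0+J(\tau))}$.
By Markov's inequality, the probability is at most $e^{-Q_\eta(\tau s-J(\tau))}$.  For $s>0$ take $\tau=\tanh s$.  Then $\tau s-J(\tau)=\log\cosh s$, because both sides vanish at $s=0$ and have derivative $\tanh s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
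We may assume $2T<\eta n$.

\emph{The hard matrices.}  Let
\[
    \kappa':=\min\{\kappa,n\},
    \qquad
    \nu:=\bigl\lceil e^{2\ell_{\kappa'}}(\sqrt n+2)^2\bigr\rceil,
    \qquad
    s_\pm:=\sqrt\nu\pm(\sqrt n+2).
\]
Then $s_+^2/s_-^2\le\kappa'$ and $s_+\le2\sqrt\nu$.  Since $\ell_{\kappa'}\le\ell_\kappa+4/\sqrt n$,
\begin{equation}
\label{eq:y0}
    y_0\le(1+\eta)\ell_\kappa+C/\sqrt n.
\end{equation}
Set $G:=\kappa W/s_+^2$.  By Fact~\ref{fact:singular}, all singular values of $X$ lie in $[s_-,s_+]$, except with probability $2e^{-2}$.  In that case $G\in\Gcal$, and its condition number is at most $n$.

For the class $\Gcal_j$, apply Fact~\ref{fact:singular} also to the first $n-j$ rows of $X$.  Except with probability $e^{-2}$, their least singular value is at least
\[
    \sqrt\nu-\sqrt{n-j}-2\ge\frac{j\sqrt\nu}{2n}-2\ge\frac{j\sqrt\nu}{4n}\ge\frac{j}{8n}s_+.
\]
By interlacing, $G$ then has at most $j$ eigenvalues below $(j/8n)^2\kappa$.  In either case, with probability at least $1-3e^{-2}>1/2$, the matrix $G$ belongs to the given class and has condition number at most $n$.  Call such a matrix admissible.

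\emph{Refinement with a frozen state.}  For each state $\mu$, run
\[
    x^0=0,
    \qquad
    x^i=x^{i-1}+\Acal(\mu,b-Gx^{i-1}),
    \qquad i=1,\ldots,n,
\]
and end round $i$ with the product $Gx^i$.  Each round makes $T$ products.  Replace the $t$th query, for $t\le q$, by a unit vector $v_t\perp\Vcal_{t-1}$ such that the query lies in $\Vcal_t$.  Its answer is recovered by linearity.  Once $\mu$ and the random numbers are fixed, this is a query strategy as in step 1.  Also $x^i\in\Vcal_t$ whenever $iT\le t\le q$.

Suppose that $G$ is admissible and $\mu$ is $\theta$-accurate for $G$.  With probability at least $2^{-n}$ over the random numbers, all rounds meet the bound in \eqref{eq:accuracy}.  Then $\norm{x^i-G^{-1}b}\le\theta^i\norm{G^{-1}b}$ for all $i$.  The Galerkin residuals for $G$ and $W$ coincide.  With $i=\lfloor t/T\rfloor$, Galerkin optimality gives
\[
    \norm{r_t}\le\norm G^{1/2}\norm{x^i-G^{-1}b}_G\le n\theta^{\lfloor t/T\rfloor}.
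\]
Write $\ell:=T^{-1}\log(1/\theta)$.  Then $\log(1/\norm{r_t})\ge\ell(t-T+1)-\log n$.  Summation by parts gives
\[
    Q_\eta Y=\sum_{t=1}^q(D_t-D_{t+1})\log\frac1{\norm{r_t}}
    \ge\ell Q_\eta-(n-2)\bigl(\ell(T-1)+\log n\bigr).
\]
By \eqref{eq:weights} and $(T-1)/(n-1)\le T/n$,
\begin{equation}
\label{eq:y1}
    Y\ge y_1:=\left(1-\frac{2T}{\eta n}\right)\ell-\frac{2\log n}{\eta(n-1)}.
\end{equation}

\emph{Counting states.}  Let $Y_\mu$ denote $Y$ for the run with state $\mu$.  For every admissible $G$ we have shown that $\sum_\mu\Prob\{Y_\mu\ge y_1\mid G\}\ge2^{-n}$.  Average over $G$ and apply Lemma~\ref{lem:tail} to each state:
\[
    2^{-n-1}\le2^S\bigl(\cosh((y_1-y_0)_+)\bigr)^{-\eta Q}.
\]
Subadditivity and \eqref{eq:arcosh} now give
\[
    y_1-y_0\le\arcosh\bigl(2^{(S+n+1)/(\eta Q)}\bigr)
    \le\arcosh\bigl(2^{S/(\eta Q)}\bigr)+\frac{C}{\eta\sqrt n}.
\]
Together with \eqref{eq:y0} and \eqref{eq:y1}, this is \eqref{eq:lower}.
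\end{proof}

\begin{corollary}[Small memory does not beat CG]
\label{cor:small}
Suppose that there is an $(S,T,\theta)$-recycler for $\Gcal$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
    \item For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, if $S\le c_\epsilon n^2/\kappa$ and $\max\{\kappa,T\}\le c_\epsilon n$, then
    \[
        \theta\ge\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{(1+\epsilon)T}.
    \]
    \item If $\kappa\ge2$, $n\le S\le n^2$, and $T\le n/4$, then
    \[
        T\ge c\min\left\{\sqrt\kappa,\frac{n}{\sqrt S}\right\}\log\frac1\theta.
    \]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\eta=\epsilon/2$.  By \eqref{eq:arcosh} and $\ell_\kappa\ge2/\sqrt\kappa$, the last two terms in \eqref{eq:lower} are an arbitrarily small multiple of $\ell_\kappa$ when $c_\epsilon$ is small.  The factor $1-2T/(\eta n)$ is then arbitrarily close to one.  For (b), take $\eta=1$ and use \eqref{eq:arcosh} and $\ell_\kappa\le C/\sqrt\kappa$.
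\end{proof}

For example, $m_q$ secant pairs of $w$-bit numbers occupy $2m_qnw$ bits.  If $m_qw\ll n/\kappa$, no choice of the pairs and no way of using them improves the worst-case exponent of restarted CG.

\section{Recyclers that attain the bound}
\label{sec:upper}

\begin{theorem}[Optimal memory]
\label{thm:law}
Let $1\le T\le n$ and $\theta\in(0,1)$.  Then
\begin{align}
    \left|S_\star(T,\theta)-\frac{n^2}{2T}\log_2\frac1\theta\right|
      &\le C_\kappa n^2+3n\log_2\frac1\theta,
    \label{eq:bit-law}\\
    \left|N_\star(T)-\frac{n^2}{2T}\right|&\le3n.
    \label{eq:word-law}
\end{align}
\end{theorem}

The next two subsections give the constructions and complete the proof.  The third treats memories of fewer than $n^2$ bits.

\subsection{A dense model of low precision}

The first construction is classical iterative refinement \cite{Moler1967}.

\begin{proposition}[Rounded model]
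\label{prop:refinement}
We have
\[
    S_\star(T,\theta)\le\left\lceil\frac{n(n+1)}2\log_2\bigl(1+(\kappa-1)\theta^{-1/T}\bigr)\right\rceil.
\]
\end{proposition}

\begin{proof}
The set $\Gcal$ is a spectral-norm ball of radius $(\kappa-1)/2$.  Store a point $B\in\Gcal$ of a $\theta^{1/T}$-net with $\norm{B-G}\le\theta^{1/T}$.  Then $\norm{I-B^{-1}G}\le\theta^{1/T}$.  Starting from $x=0$, apply $x\leftarrow x+B^{-1}(b-Gx)$ a total of $T$ times.  The first step needs no product.
\end{proof}

\subsection{A block-diagonal model that gives exact solves}

The rounded model still has $n(n+1)/2$ entries.  The next result saves entries instead of digits.  It solves a block form of the multiplicative inverse eigenvalue problem \cite{Friedland1977}.  Block-diagonal preconditioners that leave three eigenvalues are known for saddle-point matrices \cite{MGW2000}.  Here $G$ has no zero blocks.

\begin{proposition}[$T$ blocks give $T$ eigenvalues]
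\label{prop:block}
Fix a partition $n=n_1+\cdots+n_T$ into positive integers.  There are $\epsilon\in(0,1)$ and $K<\infty$ with the following property.  For every $G\in\Gcal$ there is $M=\diag(M_1,\ldots,M_T)\succ0$, with $M_i\in\R^{n_i\times n_i}$ and $\norm M\le K$, such that $MG$ is similar to
\[
    \Lambda:=\diag(\epsilon I_{n_1},\epsilon^2I_{n_2},\ldots,\epsilon^TI_{n_T}).
\]
\end{proposition}

\begin{proof}
It suffices to find $Z$ such that $Z^\top GZ=I$ and $M:=Z\Lambda Z^\top$ is block diagonal.  Indeed, then $M\succ0$ and $MGZ=Z\Lambda$.

Write the blocks of $Z$ as $Z_{ij}=\epsilon^{(i-j)_+}Y_{ij}$, and require each $Y_{ii}$ to be upper triangular.  For $i<l$, divide the equation $M_{il}=0$ by $\epsilon^l$.  The conditions become
\begin{equation}
\label{eq:block-system}
    Z^\top GZ=I,
    \qquad
    \sum_{j=1}^T\epsilon^{(i-j)_++(j-l)_+}Y_{ij}Y_{lj}^\top=0
    \quad(i<l).
\end{equation}
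These equations are polynomial in $(Y,\epsilon,G)$.  The first has as many independent entries as the upper triangle of $Y$.  The others have as many entries as the blocks of $Y$ below the diagonal.

At $\epsilon=0$, the matrix $Z$ is the upper triangular part of $Y$.  The first equation is solved by the inverse of the upper Cholesky factor of $G$.  Its derivative in the direction $ZE$, with $E$ upper triangular, is $E+E^\top$.  This derivative is invertible.  The other equations read
\[
    Y_{ii}Y_{li}^\top=-\sum_{i<j\le l}Y_{ij}Y_{lj}^\top.
\]
They are linear in the lower blocks.  Since each $Y_{ii}$ is invertible, they determine $Y_{l,l-1},\ldots,Y_{l,1}$ in turn.  Thus \eqref{eq:block-system} has a solution at $\epsilon=0$, and its Jacobian in $Y$ is block triangular and invertible there.

The implicit-function theorem gives bounded solutions for all $(\epsilon,G)$ near each point $(0,G_0)$ with $G_0\in\Gcal$.  Since $\Gcal$ is compact, one $\epsilon>0$ and one bound serve for all $G$.
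\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Proposition~\ref{prop:refinement} gives the upper bound in \eqref{eq:bit-law}.  For the lower bound, take $\eta=1$ in \eqref{eq:lower} and use \eqref{eq:arcosh}:
\[
    S_\star(T,\theta)
    \ge\left(\frac QT-\frac{2Q}{n}\right)\log_2\frac1\theta-C_\kappa n^2
    \ge\left(\frac{n^2}{2T}-3n\right)\log_2\frac1\theta-C_\kappa n^2.
\]

Given a stable exact recycler with $N$ words, round its state to a grid of spacing $\theta/K$.  This shows that $S_\star(T,\theta)\le N\log_2(1/\theta)+O(1)$ as $\theta\to0$.  Hence $N\ge n^2/(2T)-3n$.

Conversely, choose a partition with $n_i\le n/T+1$ and store $M/K$ from Proposition~\ref{prop:block}.  This takes
\[
    \sum_{i=1}^T\frac{n_i(n_i+1)}2\le\frac{n^2}{2T}+n
\]
words.  Let $h$ be the polynomial of degree at most $T-1$ that equals $1/\lambda$ at $\lambda=\epsilon,\ldots,\epsilon^T$.  Then
\begin{equation}
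\label{eq:block-solve}
    G^{-1}b=h(MG)Mb,
\end{equation}
and Horner's rule evaluates this with $T-1$ products.  The matrix $h(MG)M$ is Lipschitz in $M$ on bounded sets, uniformly over $\Gcal$.  The recycler is therefore stable.
\end{proof}

\begin{remark}[Nonlinear curvature]
Let $z_k\to z_\star$ and $x_k\to p_\star=P_{\gamma f}z_\star$, and let $M$ be the state for $G_\star=\grad^2\Phi(p_\star)$.  Evaluate \eqref{eq:block-solve} with gradient differences at the anchor in place of products.  Each of the $T-1$ products changes by $o(\norm{b_k})$.  Hence \eqref{eq:contraction} holds for the resulting points with $\theta=\theta_k\to0$.
\end{remark}

\subsection{Deflation without stored vectors}

Ordinary deflation of $j$ eigenvalues stores $jn$ numbers.  A polynomial filter can regenerate the deflation space from $j$ coordinate vectors, so only a $j\times j$ matrix needs to be kept.  Implicit low-rank preconditioners for large eigenvalues appear in \cite{DMY2024,CHLZ2025}.  The choice of coordinates below is the maximum-volume principle \cite{GTZ1997}.

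\begin{proposition}[The square-root range]
\label{prop:deflation}
For $\theta\in(0,1)$, the class $\Gcal_j$ has an $(S,T,\theta)$-recycler with
\begin{equation}
\label{eq:deflation}
    S\le Cj^2\log\frac{n\kappa}{\theta},
    \qquad
    T=\left\lceil\frac{Cn}{j}\log\frac{n\kappa}{\theta}\right\rceil.
\end{equation}
Conversely, let $\theta=1/(n\kappa)$, let $T$ be as in \eqref{eq:deflation}, and let $j\ge C'(n/\sqrt\kappa+\sqrt n+\log\kappa)$ for a large absolute constant $C'$.  Then every $(S,T,\theta)$-recycler for $\Gcal_j$ has $S\ge cj^2$.
\end{proposition}

\begin{proof}
Let $U\in\R^{n\times j}$ hold orthonormal eigenvectors for the $j$ least eigenvalues of $G$.  Let $\Omega$ consist of $j$ columns of $I$, chosen to maximize $|\det(\Omega^\top U)|$.  By Cramer's rule, the entries of $U(\Omega^\top U)^{-1}$ are at most one in modulus.  Thus $\norm{(\Omega^\top U)^{-1}}\le n$.  Define
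\[
    H:=\Omega(U^\top\Omega)^{-1}(U^\top G^{-1}U)(\Omega^\top U)^{-1}\Omega^\top.
\]
This matrix is supported on a $j\times j$ principal submatrix.  It satisfies $\norm H\le n^2$ and $U^\top(H-G^{-1})U=0$.  Put $\epsilon=\theta/(5n^2\kappa)$.  Store the $j$ indices and a rounded matrix $\widetilde H$ with the same support and $\|\widetilde H-H\|\le\epsilon$.  This gives the stated $S$.

Let $\delta=j/(8n)$.  A scaled Chebyshev polynomial $\pi$ of degree $O(\delta^{-1}\log(1/\epsilon))$ has $\pi(0)=1$, $|\pi|\le1$ on $[0,\kappa]$, and $|\pi|\le\epsilon$ on $[\delta^2\kappa,\kappa]$.  Let $h(\lambda)=(1-\pi(\lambda)^2)/\lambda$.  The solver returns $Pb$, where
\[
    P:=h(G)+\pi(G)\widetilde H\pi(G).
\]
This takes at most $4\deg\pi$ products, and $P-G^{-1}=\pi(G)(\widetilde H-G^{-1})\pi(G)$.

Let $\Pi=UU^\top$ and $E=H-G^{-1}$.  Since $\Pi E\Pi=0$, we have $E=(I-\Pi)E+\Pi E(I-\Pi)$.  Also $\norm{\pi(G)(I-\Pi)}\le\epsilon$.  Therefore
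\[
    \norm{P-G^{-1}}\le\epsilon+2\epsilon(n^2+1)\le\theta/\kappa,
\]
which implies \eqref{eq:accuracy}.

For the converse, the hypotheses give $T\le n/4$ and $T^{-1}\log(1/\theta)\ge cj/n$.  Take $\eta=1$ in \eqref{eq:lower}.  For large $C'$, the first and last terms on its right are together at most half of its left side.  Hence $\arcosh(2^{S/Q})\ge cj/(4n)$, and \eqref{eq:arcosh} gives the claim.
\end{proof}

\section{Memory and the transported Dennis--Mor\'e condition}
\label{sec:dm}

\subsection{One DRS run can request a hard direction at every step}

Definition \eqref{eq:accuracy} asks for accuracy at every $b$.  The vectors $b_k$ in a DRS run are generated by $g$, and one may hope that they are easier.  It is shown in \cite[Remark~5.1]{Maharramov2026} that one step can request an unlearned direction.  We show that this can continue forever, even if the memory is rewritten at every step.

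Fix a deterministic solver $\Acal$ with budget $T$ and at most $2^S$ states.  Assume that it is positively homogeneous in $b$, as Krylov and quasi-Newton steps are.  At iteration $k$ it produces the candidate
\[
    \widehat x_k=x_{k-1}+\Acal(\mu_k,b_k).
\]
A safeguard then selects the next state $\mu_{k+1}$ and a point $x_k$ with
\begin{equation}
\label{eq:safeguard}
    \norm{x_k-p_k}\le\tfrac14\norm{x_{k-1}-p_k}.
\end{equation}
The safeguard is any fixed deterministic rule.  It may use $z_0,\ldots,z_k$ and complete knowledge of $f$.

\begin{theorem}[Persistent obstruction]
\label{thm:drs}
There is an absolute constant $C$ with the following property.  Let $m\ge40$ and $0<C\kappa^2\theta<1$, and suppose that
\begin{equation}
\label{eq:drs-memory}
    S+Cn\log(\kappa/\theta)<S_\star(T,C\kappa^2\theta).
\end{equation}
Then there are a quadratic $f$ with $I+\gamma\grad^2f\in\Gcal$, a strongly convex $g$ with Lipschitz gradient, and a starting point, such that \eqref{eq:drs} converges linearly and
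\[
    \norm{\widehat x_k-p_k}>\theta\norm{x_{k-1}-p_k}
    \qquad\text{for every }k\ge1.
\]
\end{theorem}

\begin{proof}
Let $\epsilon\le1/20$ be an absolute constant, to be fixed in the last step.

\emph{Choice of $f$.}  We claim that some $G\in\Gcal$ has the following property.  For every state $\mu$ and every $a$ with $\norm a\le7\kappa$, there is $b$ with
\begin{equation}
\label{eq:bad-ball}
    \norm{b-a}\le\epsilon,
    \qquad
    \norm{\Acal(\mu,b)-G^{-1}b}>\theta\norm{G^{-1}b}.
\end{equation}
Define a second solver with states $(\mu,\widetilde a,\widetilde y)$.  Here $\widetilde a$ lies in an $(\epsilon/2)$-net of the ball of radius $7\kappa$, and $\widetilde y$ lies in a $(\theta/m)$-net of the ball of radius $7\kappa/m$.  On a unit vector $u$, it returns
\[
    \frac2\epsilon\bigl(\Acal(\mu,\widetilde a+\epsilon u/2)-\widetilde y\bigr),
\]
and it is extended by homogeneity.  It has budget $T$ and uses at most $S+Cn\log(\kappa/\theta)$ bits.

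Suppose that \eqref{eq:bad-ball} has no solution for some $(G,\mu,a)$.  Take $\widetilde a$ nearest to $a$ and $\widetilde y$ nearest to $G^{-1}\widetilde a$.  The error of the second solver is then at most
\[
    \frac2\epsilon\cdot\frac{(8\kappa+1)\theta}{m}
    \le\frac{18\kappa^2\theta}{\epsilon}\norm{G^{-1}u}.
\]
If $C\ge18/\epsilon$, then by \eqref{eq:drs-memory} this cannot happen for every $G$.  This proves the claim.  Fix such a $G$ and set $f(x)=\ip{x}{(G-I)x}/(2\gamma)$, so that $\grad\Phi(x)=Gx$.

\emph{Choice of the centers.}  Let $x_{-1}=0$, and let $z_0$ be a unit vector.  We construct $z_k=2^{-k}\zeta_k$ with $|\norm{\zeta_k}-1|\le\epsilon$.  By \eqref{eq:safeguard}, $\norm{x_k}\le\frac54\norm{p_k}+\frac14\norm{x_{k-1}}$.  Induction gives
\begin{equation}
\label{eq:x-bound}
    \norm{x_k}\le3\cdot2^{-k}/m.
\end{equation}
Once $z_0,\ldots,z_k$ are chosen, $x_k$ and $\mu_{k+1}$ are determined.  The vector
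\[
    a:=\zeta_k/\norm{\zeta_k}-2^{k+1}Gx_k
\]
has norm at most $7\kappa$.  Take $b$ from \eqref{eq:bad-ball} for the state $\mu_{k+1}$, and set $\zeta_{k+1}:=\zeta_k/\norm{\zeta_k}+b-a$.  Then $b_{k+1}=2^{-k-1}b$.  By homogeneity, the candidate at iteration $k+1$ fails as required.  Moreover, $|\norm{\zeta_{k+1}}-1|\le\epsilon$ and $\norm{\zeta_{k+1}-\zeta_k}\le2\epsilon$.

\emph{Choice of $g$.}  Put $w_k=2x_k-z_k$.  By \eqref{eq:x-bound} and $m\ge40$, we have $2^k\norm{w_k}\in[0.8,1.2]$.  Fix a smooth function $\varphi$ that equals one on $[0.8,1.2]$ and is supported in $(0.7,1.4)$.  Define
\[
    \psi(w):=\sum_{k\ge0}2^{-k}\varphi(2^k\norm w)\ip{\zeta_{k+1}-\zeta_k}{w}.
\]
The terms have disjoint supports.  By scaling, their Hessians are bounded by an absolute multiple of $\epsilon$.  Fix $\epsilon$ so that this bound is at most $1/2$.  Near zero, $\psi(w)=O(\norm w^2)$ and $\grad\psi(w)=O(\norm w)$.  Hence $\grad\psi$ exists everywhere and is $\frac12$-Lipschitz.

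The function $h=\frac14\norm{\cdot}^2+\frac12\psi$ is $\frac14$-strongly convex and $\frac34$-smooth.  Let $h^*$ be its convex conjugate.  Then $\gamma g:=h^*-\frac12\norm{\cdot}^2$ is $\frac13$-strongly convex and $3$-smooth, and $P_{\gamma g}=(\grad h^*)^{-1}=\grad h$.  Finally,
\[
    z_k+P_{\gamma g}w_k-x_k
    =\tfrac12z_k+\tfrac12\grad\psi(w_k)
    =2^{-k-1}\zeta_{k+1}=z_{k+1}.
\]
The constructed centers are therefore the iterates of \eqref{eq:drs}.
\end{proof}

By \eqref{eq:bit-law}, the threshold for $S$ in \eqref{eq:drs-memory} is $(n^2/(2T)-O(n))\log_2(1/\theta)$ as $\theta\to0$.  The leading term of Theorem~\ref{thm:law} thus applies to actual DRS runs.

\subsection{Full-memory BFGS needs no coverage assumption}

For $T=1$, Theorem~\ref{thm:law} calls for about $n^2/2$ words.  This is the size of a BFGS matrix.  We show that BFGS reaches $\theta\to0$ during the run, without a setup phase.  Certified CR-DRS discards the secant pair of a rejected candidate, although both of its gradients are exact.  We learn from the candidate pair whether or not the candidate is accepted.  The proof is an application of the potential of Byrd and Nocedal \cite{ByrdNocedal1989}.

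\begin{proposition}[Persistent BFGS]
\label{prop:bfgs}
Assume that $mI\preceq\grad^2\Phi\preceq LI$ everywhere.  Let $z_k\to z_\star$ and $x_k\to p_\star=P_{\gamma f}z_\star$ $R$-linearly.  Let $\grad^2f$ be Lipschitz near $p_\star$, and put $G_\star=\grad^2\Phi(p_\star)$.  Starting from any $B_0\succ0$, define
\[
    s_k=B_k^{-1}b_k,
    \qquad
    \widehat x_k=x_{k-1}+s_k,
    \qquad
    y_k=\grad\Phi(\widehat x_k)-\grad\Phi(x_{k-1}),
\]
and let $B_{k+1}$ be the BFGS update of $B_k$ with $(s_k,y_k)$.  Indices with $b_k=0$ are skipped.  Then $B_k$ and $B_k^{-1}$ are bounded, and $d_k:=x_{k-1}-p_k$ satisfies
\begin{equation}
\label{eq:dm}
    \frac{\norm{\widehat x_k-p_k}}{\norm{d_k}}\to0,
    \qquad
    \frac{\norm{(B_k-G_\star)d_k}}{\norm{d_k}}\to0.
\end{equation}
\end{proposition}

\begin{proof}
The update and the conclusions are invariant under a linear change of variables.  We may thus assume $G_\star=I$.  For $\ip sy>0$, put $q=\ip sy/\norm s^2$ and
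\[
    \Delta(s,y):=\frac{\norm y^2}{\ip sy}-1-\log q
    =(q-1-\log q)+\frac{\norm{y-qs}^2}{q\norm s^2}\ge0.
\]
Let $\Psi(B)=\tr B-\log\det B\ge n$.  The trace and determinant formulas for BFGS give
\begin{equation}
\label{eq:potential}
    \Psi(B_{k+1})-\Psi(B_k)=\Delta(s_k,y_k)-\Delta(s_k,b_k).
\end{equation}
The vector $y_k$ is a mean Hessian applied to $s_k$.  Hence, for some $K<\infty$,
\[
    \Delta(s_k,y_k)\le K\min\{1,\norm{x_{k-1}-p_\star}+\norm{s_k}\}.
\]
If $\Delta(s_k,b_k)\ge2K$, then $\Delta(s_k,y_k)\le\frac12\Delta(s_k,b_k)$.  Otherwise $\ip{s_k}{b_k}\ge e^{-2K-1}\norm{s_k}^2$, so $\norm{s_k}\le e^{2K+1}\norm{b_k}$.  The sequence $b_k$ tends to zero $R$-linearly.  In both cases, therefore,
\[
    \Delta(s_k,y_k)\le\tfrac12\Delta(s_k,b_k)+O(\rho^k)
\]
for a fixed $\rho<1$.  By \eqref{eq:potential}, $\Psi(B_k)$ is bounded and $\sum_k\Delta(s_k,b_k)<\infty$.

The first fact bounds $B_k$ and $B_k^{-1}$.  The second gives $b_k-s_k=o(\norm{s_k})$.  Then $s_k\to0$, so also $y_k-s_k=o(\norm{s_k})$.  Thus
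\[
    \grad\Phi(\widehat x_k)-z_k=y_k-b_k=o(\norm{b_k}).
\]
Since $\grad\Phi$ is bi-Lipschitz, this is the first limit in \eqref{eq:dm}.  It gives $d_k=-s_k+o(\norm{d_k})$.  The second limit follows from $(B_k-I)s_k=b_k-s_k$ and the bound on $B_k$.
\end{proof}

Under its small-gain condition, \cite[Theorem~3.1]{Maharramov2026} gives $R$-linear convergence of $z_k$ and $x_k$ for certified CR-DRS, for every proper closed convex $g$.  Its proof does not use the way candidates are formed.  Proposition~\ref{prop:bfgs} therefore applies to that method with full steps and the update above.  It supplies the remaining hypotheses of \cite[Theorem~4.1]{Maharramov2026}, by which all but finitely many candidates are accepted.  Each later outer iteration costs one gradient.

\subsection{Scope of the results}

The lower bounds are worst-case statements about dense Hessians.  They do not limit preconditioners that use a known sparse or geometric structure.  The constructions of Section~\ref{sec:upper} count stored data and new gradients, but not setup work.  Proposition~\ref{prop:block} uses widely separated eigenvalues, so it is an existence result and not yet a practical preconditioner.  For $n^2/\kappa\ll S\ll n^2$, we match the lower bound only on $\Gcal_j$; the full class $\Gcal$ may need more memory.  Finally, the proximal map of $g$ in Theorem~\ref{thm:drs} need not be differentiable at the limit.  Limited memory may still suffice under the active-manifold assumptions of \cite[Section~5]{Maharramov2026}.

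\section{Conclusion}

Stored curvature and new gradients can be exchanged, and at high accuracy the exchange is exactly reciprocal.  With $T$ gradients per proximal solve, a fraction $1/T$ of the Hessian data is necessary and sufficient to leading order.  No nonlinear encoding or randomized inner solver does better than iterative refinement or a suitable block-diagonal preconditioner.

For CR-DRS, this separates the two usual realizations.  Full-memory BFGS obtains vanishing relative proximal error with one gradient, for every regularizer.  A memory much smaller than $n^2/\kappa$ bits has the worst-case exponent of no memory at all.  The gains observed with L-BFGS must therefore come from structure in $f$ or $g$ beyond smoothness and convexity.  The main open case is intermediate memory for Hessians with many small eigenvalues.

\appendix
\section{Gaussian facts}
\label{app:facts}

A standard Wishart matrix on a $d$-dimensional Euclidean space with $h\ge d$ degrees of freedom is a sum of $h$ independent matrices $\xi\xi^\top$, with $\xi$ standard normal.  Its law is orthogonally invariant.

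\begin{fact}[Bartlett decomposition]
\label{fact:bartlett}
Let $W$ be such a matrix, with $d\ge2$.  In any fixed orthonormal basis,
\[
    W=\begin{pmatrix}a^2&a\xi^\top\\a\xi&\xi\xi^\top+W'\end{pmatrix},
\]
where $a\sim\chi_h$, $\xi\sim N(0,I_{d-1})$, and $W'$ are independent, and $W'$ is standard Wishart with $h-1$ degrees of freedom \cite[Theorem~3.2.10]{Muirhead1982}.
\end{fact}

\begin{fact}[Extreme singular values]
\label{fact:singular}
Let $X\in\R^{d\times h}$, $d\le h$, have independent standard normal entries.  For $t>0$, each of the events
\[
    s_{\max}(X)>\sqrt h+\sqrt d+t,
    \qquad
    s_{\min}(X)<\sqrt h-\sqrt d-t
\]
has probability at most $e^{-t^2/2}$ \cite[Theorem~II.13]{DavidsonSzarek2001}.
\end{fact}

\begin{fact}[Chi moments]
\label{fact:chi}
For $h\ge1$ and $0\le p<d-1$,
\[
    \log\E\chi_h^p\le\frac12\int_0^p\log(h+s)\,ds,
    \qquad
    \log\E\chi_d^{-p}\le-\frac12\int_0^p\log(d-1-s)\,ds.
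\]
Indeed, $\E\chi_h^s=2^{s/2}\Gamma((h+s)/2)/\Gamma(h/2)$ for $s>-h$.  Differentiate the logarithm in $s$ and use the digamma bounds $\log(x-\frac12)\le(\log\Gamma)'(x)\le\log x$.  The lower one holds for $x>\frac12$ and the upper one for $x>0$.
\end{fact}

\end{document}
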